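# The Lopsidedness Threshold for Causal Inference with Dependent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a sparse causal graph on $p$ features can be learned from one data matrix whose $n$ samples influence one another through an unknown, possibly dense network. The setting is the Cartesian linear Gaussian additive noise model of Andrew, Westhead and Cutillo. If the sample network may contain feedback, we prove that uniformly consistent estimation is possible exactly when $\log p\ll n\le p^{1+o(1)}$. For $n=p^{1+\delta}$ the minimax error stays at $e^{-\Theta(1/\delta)}$, although the model is identifiable: too many samples make a direct effect indistinguishable from a mediated one. If the sample network is acyclic, even dense and of unknown order, consistency extends to $n=e^{o(p)}$.

## 1 Introduction

A gene regulatory network is usually estimated from a single matrix of cells by genes. The cells communicate, so the rows of this matrix are dependent. Andrew, Westhead and Cutillo [1] model this by
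$$X=AX+XB^T+E,\qquad E_{ij}\sim_{i.i.d.}\mathcal N(0,1).\tag{1}$$
Here $X$ is $n\times p$, and $A$ and $B$ are the weighted adjacency matrices of the sample graph and the feature graph.

Often $B$ is the object of interest, little is known about $A$, and $n$ far exceeds $p$. Andrew et al. call such data *lopsided*. Their sufficient condition for existence of the maximum likelihood estimate requires $|n-p|=O(\sqrt p)$, and they leave more lopsided data and unknown causal orders to later work.

When $n\gg p$, the matrix $A$ has more entries than the data and cannot be estimated. This paper determines when $B$ can be learned nonetheless, by any method.

### 1.1 Our contributions

For arbitrary stable interactions among samples, we find the exact range of shapes in which $B$ is consistently estimable, and the size of the error beyond it (Theorem 1). Beyond it, the presence of an edge cannot even be tested (Theorem 2). For acyclic interactions, as in [1], the range is exponentially wider (Theorem 3). None of these results assumes faithfulness, sparsity of $A$, or a known order of the samples.

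### 1.2 Notation

We write $\|M\|$ and $\|M\|_F$ for the operator and Frobenius norms. For an $m\times m$ matrix, $\tau(M)=\operatorname{tr}M/m$ and $\|M\|_\tau=\|M\|_F/\sqrt m$. An entry $M_{jk}\ne0$ represents the edge $k\to j$. A vertex set is *ancestral* if it contains the parents of its members, and $\bar S$ is the complement of $S$. Vectorization is by rows. Unless stated otherwise, positive constants $c,C$ depend only on the parameters $\rho,d,D$ of Section 3.

We use Gaussian concentration for Lipschitz functions, its consequence $\Pr(\|E\|>\sqrt n+\sqrt p+t)\le e^{-t^2/2}$, and the following bound for standard Gaussian $e$ and symmetric $M$ [3]:
$$\Pr\left(|e^TMe-\operatorname{tr}M|>2\|M\|_F\sqrt x+2\|M\|x\right)\le2e^{-x}.\tag{2}$$

## 2 Background

### 2.1 Kronecker-structured covariance estimation

The TeraLasso [6] and the Sylvester graphical lasso [15] are undirected relatives of (1). Their guarantees come from estimating every factor, which for one lopsided matrix requires structure on the long axis.

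In the matrix normal model, $\mathbb EX^TX$ is proportional to the feature covariance, so a well-conditioned dense sample factor does little harm. In model (1), $\mathbb EX^TX$ mixes all products $B^s(B^T)^l$, with unknown coefficients determined by $A$.

### 2.2 Causal structure discovery

With independent samples and equal noise variances, the graph is identifiable [13] and minimizes the population least squares loss [12]. Its optimal sample complexity is logarithmic in $p$ [5]. Li, Madrid Padilla and Zhou [10] allow correlated noise across samples, given a network containing the support of its precision matrix. Hayes and Levin [7] exhibit a different gap between identifiability and estimability, for peer effects on an observed network. We know of no earlier characterization of estimability under an unknown dense sample network.

### 2.3 Moment methods

Li, Nguyen and Woodruff [11] and Kong and Valiant [8] estimate spectral moments of a covariance from fewer independent observations than its dimension. We adapt their product estimators to columns whose dependence is itself unknown. We then compare candidates in pairs, in the manner of Le Cam and Birgé [2].

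Lower bounds by moment matching go back at least to [9]. Fanizza, O'Donnell and Wadhwa [4] recently combined them with random rotations for quantum spectrum estimation. Here the moments involve several noncommuting matrices and must be realized by two different causal graphs. We also use Lindeberg's replacement method, Ingster's second moment method, and Procesi's theorem on matrix invariants [14].

## 3 The model and the proposed estimators

Fix $\rho\in(0,\frac12)$ and integers $d\ge1$, $D\ge2$, and let $p\ge3$. Let $\mathbb A$ contain all $n\times n$ matrices with $\|A\|\le\rho$, and let $\mathbb A_{\rm dag}$ contain the acyclic ones. Let $\mathbb B$ contain the acyclic $p\times p$ matrices with $\|B\|\le\rho$ and at most $dp$ nonzero entries, in either of two settings:

- **(K) Known feature order.** $B$ is strictly lower triangular.
- **(U) Unknown feature order.** No directed path has more than $D$ edges.

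Our results hold in both settings. Writing $P_{A,B}$ for the law of $X$, define
$$\operatorname{Risk}(n,p)=\inf_{\hat B}\sup_{A\in\mathbb A,\,B\in\mathbb B}\mathbb E_{A,B}\|\hat B-B\|_\tau^2,$$
and define $\operatorname{Risk}_{\rm dag}$ with $\mathbb A_{\rm dag}$ in place of $\mathbb A$. If the nonzero weights are bounded away from zero, vanishing risk lets us recover the directed graph with $o(p)$ errors by thresholding.

Setting (U) needs some restriction even when $A=0$. The path with weights $\rho\sin(\pi j/p)$ and its reversal have precision matrices that differ only on the diagonal, by $O(1/p)$. They are therefore indistinguishable when $n=o(p)$.

Put $L=I-A\otimes I-I\otimes B$ and $R=(I-A)^{-1}$. The covariance $\Sigma=(L^TL)^{-1}$ of $\operatorname{vec}X$ has spectrum in $[\kappa^{-1},\kappa]$, where $\kappa=(1-2\rho)^{-2}$. Since $\|R\|\|B\|\le\rho/(1-\rho)<1$,
$$X=RXB^T+RE=\sum_{s\ge0}R^{s+1}E(B^T)^s.\tag{3}$$
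Let $\mathbb B_0\subset\mathbb B$ be a $p^{-3}$-net in Frobenius norm. Counting supports shows that we can take $\log\#\mathbb B_0\le Cp\log p$.

### 3.1 Acyclic sample graphs

An ancestral set of samples obeys (1) on its own, so we search for a small one. Let $m=\min(n,\lfloor\sqrt p\rfloor)$ and minimize
$$\operatorname{RSS}(S,A',B')=\|X_S-A'X_S-X_SB'^T\|_F^2.\tag{4}$$
The minimum is over sets $S$ of $m$ rows, $B'\in\mathbb B_0$, and $A'$ in a $p^{-3}$-net of the acyclic $m\times m$ matrices of norm at most $\rho$. The estimator is the minimizing $B'$.

### 3.2 Sample graphs with feedback

With feedback there may be no proper ancestral set. We use a score that depends only on spectra. For $p\times p$ matrices $J,J'$, put
$$K[J,J']=p^{-1}\mathbb E[XJ^TJ'X^T],$$
and let $K(J_1,J_2)$ be the $2n\times2n$ matrix with blocks $K[J_a,J_{a'}]$. Comparison with white noise gives
$$\kappa^{-1}\big(\tau(J_a^TJ_{a'})\big)_{a,a'}\otimes I\preceq K(J_1,J_2)\preceq\kappa\big(\tau(J_a^TJ_{a'})\big)_{a,a'}\otimes I.\tag{5}$$
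In particular, $\|K[J,J']\|\le\kappa\|J\|_\tau\|J'\|_\tau$.

For a candidate $Q\ne0$, regress the columns of $X$ on those of $XQ^T$, pooling over columns. The coefficient and residual covariance are
$$R_Q=K[I,Q]K[Q,Q]^{-1},\qquad\Gamma_Q=K[I,I]-R_QK[Q,I].$$
Define
$$F(Q)=\tau\log\Gamma_Q,\quad g(Q)=\tau\log(I+K[Q,Q]),\quad h=\tau\log K[I,I],\quad u(Q)=\tau K[I,Q].$$
For a cutoff $\beta\in(0,1)$, set $\Psi(Q)=h$ if $\|Q\|_\tau<\beta$, and otherwise
$$\Psi(Q)=F(Q)+|F(Q)+g(Q)-h|+\max\{0,-u(Q)\}.$$
The three terms determine, respectively, the direction, scale and sign of $B$.

Section 5.4 constructs estimates $\hat\Delta(Q,Q')$ of $\Psi(Q)-\Psi(Q')$ that are accurate whenever one of $Q,Q'$ is the truth. The estimator is
$$\hat B\in\operatorname*{argmin}_{Q\in\mathbb B_0}\ \max_{Q'\in\mathbb B_0}\hat\Delta(Q,Q').\tag{6}$$

## 4 Theory

**Theorem 1 (Lopsidedness threshold).** *Let $p\to\infty$ and $n=n(p)$. Then $\operatorname{Risk}(n,p)\to0$ if and only if*
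$$\frac n{\log p}\to\infty\qquad\text{and}\qquad\limsup\frac{\log n}{\log p}\le1.$$
*For fixed $\delta\in(0,1]$ and $n=\lceil p^{1+\delta}\rceil$,*
$$e^{-C/\delta}\le\liminf\operatorname{Risk}(n,p)\le\limsup\operatorname{Risk}(n,p)\le Ce^{-c/\delta}.$$

The law $P_{A,B}$ always determines $B$, by Lemma 3 with $\beta\to0$. Extra samples can still hurt, because discarding them turns them into hidden causes of the remaining ones.

The obstruction already appears in the simplest mediation problem. Fix a positive rational $b\le\min(\rho/2,1/100)$. For $0\le\eta\le b$, let $B_\eta\in\mathbb B$ be the leading $p\times p$ part of a block diagonal matrix with blocks
$$\begin{pmatrix}0&0&0\\b&0&0\\\eta&b&0\end{pmatrix}.\tag{7}$$
Thus $B_0$ consists of three-node chains, and $B_\eta$ adds a direct edge across each chain.

**Theorem 2.** *For each $\delta\in(0,1]$ there are $\eta\in[e^{-C/\delta},b]$ and, for all large $n$, distributions $\pi_0,\pi_1$ on $\mathbb A$ such that*
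$$\operatorname{TV}\left(\int P_{A,B_0}\,d\pi_0(A),\ \int P_{A,B_\eta}\,d\pi_1(A)\right)\to0$$
*as $n\to\infty$, uniformly over $3\le p\le n^{1/(1+\delta)}$. For some $\eta=\eta(\delta)>0$, the same holds with $\pi_0,\pi_1$ supported on matrices with zero diagonal.*

The threshold in Theorem 1 is therefore unchanged if self-loops are forbidden. Forbidding all cycles changes it greatly.

**Theorem 3.** *Put*
$$\varepsilon_{n,p}=\frac{\log p}n+\frac{\log p+\sqrt{\log n}}{\sqrt p}.$$
*Then $\operatorname{Risk}_{\rm dag}\le C\varepsilon_{n,p}$ in setting (K), and $\operatorname{Risk}_{\rm dag}\le C\sqrt{\varepsilon_{n,p}}$ in setting (U). In both settings, $\operatorname{Risk}_{\rm dag}\ge c\min\{1,\log p/n\}$ for large $p$.*

**Corollary 1.** *If $p\to\infty$ and $\log n=o(p)$, then $\operatorname{Risk}_{\rm dag}\to0$ exactly when $n/\log p\to\infty$, as for independent samples.*

## 5 Proofs

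### 5.1 Stability

**Lemma 1.** *Let $G$ be a square block matrix whose off-diagonal pattern is acyclic and whose diagonal blocks all equal an invertible $G_0$. For any set $S$ of block indices,*
$$\log\det(G^TG)_{\bar S\bar S}\ge\#\bar S\,\log\det(G_0^TG_0)+\frac{\|G_{S\bar S}\|_F^2}{2\|G\|^2},$$
*with equality if $G_{S\bar S}=0$.*

*Proof.* The determinant equals
$$\det(G_{\bar S\bar S})^2\det\left(I+G_{S\bar S}(G_{\bar S\bar S}^TG_{\bar S\bar S})^{-1}G_{S\bar S}^T\right).$$
Acyclicity gives $\det G_{\bar S\bar S}=(\det G_0)^{\#\bar S}$. The second factor is at least $\det(I+G_{S\bar S}G_{S\bar S}^T/\|G\|^2)$. Now use $\log(1+x)\ge x/2$ on $[0,1]$. ∎

**Lemma 2.** *Let $A\in\mathbb A$ and $B,B'\in\mathbb B$. Let $P'$ be the law of the solution of $X=R'XB'^T+\Gamma'^{1/2}E$, where $\Gamma'$ has spectrum in $[\kappa^{-1},\kappa]$. If $2\operatorname{KL}(P_{A,B}\|P')\le\varepsilon np$ with $\varepsilon\le1$, then*
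$$\|\tau(R)B-\tau(R')B'\|_\tau^2\le\begin{cases}C\varepsilon&\text{in (K)},\\C(1+\|R'\|)^2\sqrt\varepsilon&\text{in (U)}.\end{cases}$$

*Proof.* Index blocks by features. Put $\Gamma=RR^T$, $W=R\otimes B$ and $W'=R'\otimes B'$. Suppressing factors $\otimes I_p$, let
$$G=\Gamma^{-1/2}(I-W),\qquad G'=\Gamma'^{-1/2}(I-W'),\qquad T=G'G^{-1}.$$
Then $\|G^{\pm1}\|\le C$, and $T=T_0+Y$ with
$$T_0=\Gamma'^{-1/2}\Gamma^{1/2},\qquad Y=\Gamma'^{-1/2}(W-W')G^{-1}.$$
Taking traces of blocks gives $\|\tau(R)B-\tau(R')B'\|_\tau\le\|W-W'\|_\tau\le C\|Y\|_\tau$, so it suffices to bound $Y$. The singular values $s_i$ of $T$ satisfy
$$\sum_i(s_i-1)^2\le\sum_i(s_i^2-1-2\log s_i)=2\operatorname{KL}\le\varepsilon np.\tag{8}$$

In (K), $Y$ is strictly block triangular. The middle sum is then $\|Y\|_F^2$ plus the corresponding nonnegative sum for $T_0$, which proves the claim.

In (U), (8) gives an orthogonal $O$ with $\|T-O\|_\tau\le\sqrt\varepsilon$. It also gives
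$$\sum_i|s_i^2-1|\le3\sqrt\varepsilon\,np,\qquad p|\log\det\Gamma-\log\det\Gamma'|=2\Big|\sum_i\log s_i\Big|\le4\sqrt\varepsilon\,np.$$
Let $S$ be ancestral for $B$, and let $V$ be an orthonormal basis for the span of the block columns $\bar S$ of $G$. Then
$$\log\frac{\det(G'^TG')_{\bar S\bar S}}{\det(G^TG)_{\bar S\bar S}}=\log\det(V^TT^TTV)\le\sum_i|s_i^2-1|.$$
Applying Lemma 1 to both determinants yields $\|W'_{S\bar S}\|_F^2\le C\zeta^2np$, where $\zeta^2=(1+\|R'\|)^2\sqrt\varepsilon$.

Define the level of a feature as the length of the longest path of $B$ ending there. Split $W'=W'_++W'_-$, where $W'_+$ holds the edges that strictly increase the level. Let $S$ contain all features below level $t$, and each feature at level $t$ independently with probability $1/2$. This set is ancestral. Each edge of $W'_-$ ending at level $t$ runs from $\bar S$ to $S$ with probability at least $1/4$. Summing over $t\le D$ gives $\|W'_-\|_\tau\le C\zeta$.

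Put $Y_+=\Gamma'^{-1/2}(W-W'_+)G^{-1}$ and $Z=T_0+Y_+-O$. Both $\|Y-Y_+\|_\tau$ and $\|Z\|_\tau$ are at most $C\zeta$, and every nonzero block of $Y_+$ strictly increases the level. If $S$ consists of the levels below $t$, then $O_{S\bar S}=-Z_{S\bar S}$. Orthogonality gives $\|O_{\bar SS}\|_F=\|O_{S\bar S}\|_F$, so $\|(Y_+)_{\bar SS}\|_F\le2\|Z\|_F$. These $D$ cuts cover all nonzero blocks of $Y_+$. Hence $\|Y\|_\tau\le C\zeta$. ∎

### 5.2 Proof of Theorem 3

The loss is bounded, so we may assume $\varepsilon_{n,p}$ is below a small constant.

Fix a candidate $(S,A',B')$. Let $L'$ and $L_S$ be the analogues of $L$ for $(A',B')$ and $(A_{SS},B)$. Let $\Pi,\bar\Pi$ select the rows in $S,\bar S$. By (1),
$$L_S\operatorname{vec}X_S=\left(\Pi+(A_{S\bar S}\otimes I)\bar\Pi L^{-1}\right)\operatorname{vec}E.$$
Thus $\operatorname{RSS}=\|T\operatorname{vec}E\|^2$, where
$$T=T_1\Pi+T_2,\qquad T_1=L'L_S^{-1},\qquad\|T_2\|_F^2\le Cp\|A_{S\bar S}\|_F^2.$$
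The operator norms of $T$ and $T_1^{\pm1}$ are bounded.

We have $TT^T=L'\Sigma_{SS}L'^T$ and $\det L'=\det L=1$. Jacobi's identity therefore gives $\det TT^T=\det(L^TL)_{\bar S\bar S}$. Lemma 1, with $G_0=I-B$, shows that $\log\det TT^T\ge c\|T_2\|_F^2$. Since $x-1-\log x\ge c(x-1)^2$ for bounded $x>0$,
$$\mu:=\|T\|_F^2-mp\ge c\|TT^T-I\|_F^2+c\|T_2\|_F^2.$$
Consequently $\|T_1^TT_1-I\|_F^2=\|T_1T_1^T-I\|_F^2\le C\mu$, and so
$$\operatorname{KL}(P_{A_{SS},B}\|P_{A',B'})\le C\mu,\qquad\|T^TT-\Pi^T\Pi\|_F^2\le C\mu.\tag{9}$$

The number of candidates has logarithm at most $C(m\log n+p\log p)$. By (2) and (9), with probability at least $1-1/p$, every candidate satisfies
$$\operatorname{RSS}\ge\|E_S\|_F^2+\mu/2-C(m\log n+p\log p),$$
and every row of $E$ has squared norm $p+O(\sqrt{p\log(np)})$.

Take $S^\circ$ to be the first $m$ samples in a causal order, with the net points nearest to $(A_{S^\circ S^\circ},B)$. This candidate has $\operatorname{RSS}\le(1+Cp^{-3})\|E_{S^\circ}\|_F^2$. The minimizer of (4) therefore has $\mu\le Cmp\,\varepsilon_{n,p}$. Apply (9) and Lemma 2 with $m$ samples. Both normalized traces in that lemma equal one, because $A_{SS}$ and $A'$ are nilpotent. This gives the upper bounds.

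For the lower bound, take $A=0$ and $q=\lfloor p/2\rfloor$. Let $B$ be a perfect matching, with common weight $t$, from the first $q$ features to the next $q$. At most $2^q\lceil q/2\rceil!$ matchings differ from a given one in at most $q/2$ places. Greedy packing thus gives $e^{cp\log p}$ matrices at pairwise $\|\cdot\|_\tau$-distance at least $ct$. Their pairwise divergences are at most $Cnpt^2$. Fano's inequality with $t^2=c\min\{1,\log p/n\}$ completes the proof. ∎

### 5.3 The score identifies the feature graph

**Lemma 3.** *Put $\Psi_*=\tau\log(RR^T)$. Then $\Psi\ge\Psi_*$ on $\mathbb B$, and $\Psi(B)\le\Psi_*+C\beta^2$. If $Q\in\mathbb B$ and $\Psi(Q)\le\Psi_*+\varepsilon$, where $\beta^2\le\varepsilon\le1$, then $\|Q-B\|_\tau^2\le C\varepsilon^{1/16}$.*

*Proof.* By acyclicity, column $j$ of $E$ is independent of column $j$ of $XB^T$. Hence (3) gives
$$K[I,B]=RK[B,B],\qquad K[I,I]=R(I+K[B,B])R^T.$$
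It follows that $h=\Psi_*+g(B)$, and that $F(B)=\Psi_*$ if $B\ne0$. Also $R+R^T=R(2I-A-A^T)R^T\succeq cI$. Together with (5), this gives
$$\tau(R)\ge c,\qquad u(B)\ge c\|B\|_\tau^2,\qquad c\|Q\|_\tau^2\le g(Q)\le C\|Q\|_\tau^2\quad(Q\in\mathbb B).\tag{10}$$
This proves the bound on $\Psi(B)$, and all the claims when $\|Q\|_\tau<\beta$.

Suppose $\|Q\|_\tau\ge\beta$. Since $\tau(Q)=0$, (5) puts the spectrum of $K(I,Q/\|Q\|_\tau)$ in $[\kappa^{-1},\kappa]$. The same holds for its Schur complement $\Gamma_Q$, and $\|R_Q\|\le\kappa^2/\|Q\|_\tau$. Let $P'$ be the law in Lemma 2 with parameters $(R_Q,Q,\Gamma_Q)$. Its density factors over columns, which gives
$$2\operatorname{KL}(P_{A,B}\|P')=np\,(F(Q)-\Psi_*).$$
Thus $\Psi(Q)\ge F(Q)\ge\Psi_*$. If $\Psi(Q)\le\Psi_*+\varepsilon$, then
$$F(Q)-\Psi_*\le\varepsilon,\qquad|g(Q)-g(B)|\le\varepsilon,\qquad u(Q)\ge-\varepsilon.$$

If $\|Q\|_\tau^2\le\varepsilon^{1/4}$, then (10) gives $\|B\|_\tau^2\le C\varepsilon^{1/4}$, and we are done. Otherwise Lemma 2 gives $\|B-tQ\|_\tau\le C\varepsilon^{1/8}$ for $t=\tau(R_Q)/\tau(R)$.

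By (5), $g$ and $u$ are Lipschitz on $\|\cdot\|_\tau$-bounded sets. So $|g(tQ)-g(Q)|\le C\varepsilon^{1/8}$. For $s$ between $1$ and $t^2$, the derivative of $\tau\log(I+sK[Q,Q])$ is at least $c\|Q\|_\tau^2$. Therefore
$$(|t|-1)^2\|Q\|_\tau^2\le|t^2-1|\,\|Q\|_\tau^2\le C\varepsilon^{1/8}.$$
One of $\|B-Q\|_\tau$ and $\|B+Q\|_\tau$ is thus at most $C\varepsilon^{1/16}$. In the second case,
$$c\|B\|_\tau^2\le u(B+Q)-u(Q)\le C\varepsilon^{1/16},$$
and the claim follows from $\|B-Q\|_\tau\le2\|B\|_\tau+\|B+Q\|_\tau$. ∎

### 5.4 Estimating the score

The matrices $K(J_1,J_2)$ cannot be estimated when $n\gg p$, but their low moments can.

**Lemma 4.** *Fix $k$, $\Lambda$ and $0<\delta<1/(2k)$. Suppose $p\to\infty$, $n/\log p\to\infty$ and $n\le2p^{1+\delta}$. Each tuple $(Q,Q',J_1,J_2,j)$ with $Q,Q'\in\mathbb B$, $\|J_a\|\le\Lambda$ and $j\le k$ has a statistic $\hat m$ with the following property. Over any fixed collection of at most $e^{\Lambda p\log p}$ tuples satisfying $B\in\{Q,Q'\}$,*
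$$\max\left|\hat m-\tau\big(K(J_1,J_2)^j\big)\right|\to0$$
*in probability, uniformly in $A$, $B$ and the collection.*

*Proof.* Constants here may depend on $k$ and $\Lambda$. Write $K=K(J_1,J_2)$, and let $Y$ stack $XJ_1^T$ above $XJ_2^T$. The convex event $\mathcal G=\{\|E\|\le3\sqrt{n+p}\}$ has probability at least $1-e^{-c(n+p)}$.

*Case $n\le p/\log p$.* Take $\hat K=YY^T/p$ and $\hat m=\tau(\hat K^j)$. For symmetric $H$ with $\|H\|\le1$, the quantity $\tau(H\hat K)$ is a quadratic form in $E$ of operator norm at most $C/(np)$. Apply (2) over the collection and over a $\frac12$-net of such $H$, of size $e^{Cn^2}$. With probability tending to one, every $\hat K-K$ has trace norm at most $Cn\sqrt{n/p+\log p/n}=o(n)$. On $\mathcal G$, both matrices have bounded operator norm, and the claim follows.

*Case $n>p/\log p$.* We construct nearly independent projections of the data. Put $\nu=\lceil\log^2p\rceil$ and $N=\lfloor p/\log^5p\rfloor$. Consider the at most $8\nu^2$ matrices
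$$M=J_aB'^s(B'^T)^lJ_{a'}^T,\qquad B'\in\{Q,Q'\},\quad0\le s,l<\nu.$$
This family is closed under transposition. We claim that there are $p\times N$ matrices $V_1,\dots,V_k$ with orthonormal columns such that, for every such $M$,
$$V_i^TMV_{i'}=0\quad(i\ne i'),\qquad\tau(V_i^TMV_i)=\tau(M)+o(1)\|M\|.\tag{11}$$

Choose them successively. The first condition confines $V_i$ to a subspace of codimension at most $8\nu^2kN=o(p)$. Take a uniformly random frame in that subspace. For each column $v$, the variable $v^TMv$ has mean $\tau(M)+o(1)\|M\|$ and variance at most $C\|M\|^2/p$. So does the average over columns. Chebyshev's inequality and a union bound over $M$ give a suitable frame, which we fix.

Set $\hat K_i=YV_iV_i^TY^T/N$ and $\hat m=\tau(\hat K_1\cdots\hat K_j)$. Let $\tilde K_i$ and $f(E)$ be the same quantities with the series (3) truncated to $s<\nu$. On $\mathcal G$ we have $|\hat m-f(E)|\le p^Ce^{-c\nu}=o(1)$.

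The matrix $\tilde K_i$ depends only on the projections $E(B^T)^sJ_a^TV_i$ with $s<\nu$. By (11), these are independent for different $i$. Block $(a,a')$ of $\mathbb E\tilde K_i$ is
$$\sum_{s,l<\nu}R^{s+1}(R^T)^{l+1}\,\tau\big(V_i^TJ_aB^s(B^T)^lJ_{a'}^TV_i\big).$$
The corresponding block of $K$ is the untruncated series without $V_i$. Geometric convergence and (11) give $\|\mathbb E\tilde K_i-K\|=o(1)$. By independence, $\mathbb Ef=\tau(K^j)+o(1)$.

Let $\lambda=(n+p)/N\le p^{\delta+o(1)}$. On $\mathcal G$, $\|\tilde K_i\|\le C\lambda$, and $E\mapsto\tilde K_i$ is $C\lambda/\sqrt p$-Lipschitz in Frobenius norm. Hence $f$ is $C\lambda^k/\sqrt{np}$-Lipschitz on $\mathcal G$.

Composing $f$ with Euclidean projection onto $\mathcal G$ makes it globally Lipschitz. This changes its mean by $o(1)$, by the tail bound for $\|E\|$. Gaussian concentration and a union bound then bound all the deviations, with probability tending to one, by
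$$C\lambda^k\sqrt{\log p/n}\le p^{k\delta-1/2+o(1)}\to0.\qquad∎$$

**Proof of the upper bounds in Theorem 1.** Assume $n/\log p\to\infty$ and $n\le2p^{1+\delta}$. We may take $\delta<1/3$, and we set $k=\lfloor1/(3\delta)\rfloor$ and $\beta=e^{-k}$. Moving $B$ to its nearest net point changes the law by divergence at most $Cnp^{-6}=o(1)$. So assume $B\in\mathbb B_0$.

For $\|Q\|_\tau\ge\beta$, put $J=Q/\|Q\|_\tau$, so that $\|J\|\le1/\beta$. Then
$$F(Q)=2\tau\log K(I,J)-\tau\log K[J,J],$$
$$2u(Q)=\tau\big(K[I+Q,I+Q]-K[I,I]-K[Q,Q]\big).$$
Every logarithm in these expressions, and in $g$ and $h$, is applied to a matrix with spectrum in $[\kappa^{-1},1+\kappa]$. On that interval, the degree $k$ Taylor polynomial of $\log$ at $1+\kappa$ has error at most $Ce^{-ck}$.

Replace each logarithm by this polynomial. Estimate its moments by Lemma 4 for the pair $(Q,Q')$, taking $J_2=0$ for a single block. This defines $\hat\Delta(Q,Q')$. With probability tending to one, its error is at most $Ce^{-ck}$ for every pair in $\mathbb B_0$ containing $B$.

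On this event, Lemma 3 gives $\max_{Q'}\hat\Delta(B,Q')\le Ce^{-ck}$. By (6), $\hat\Delta(\hat B,B)\le Ce^{-ck}$, and so $\Psi(\hat B)\le\Psi_*+Ce^{-ck}$. Lemma 3 now gives $\limsup\operatorname{Risk}\le Ce^{-c/\delta}$. If $\limsup\log n/\log p\le1$, this holds for every $\delta>0$, and the risk tends to zero. ∎

### 5.5 Two causal graphs with the same moments

For a word $w$ in letters $x,y$, let $w(R)$ be the matrix obtained by substituting $R,R^T$. Call two words *equivalent* if they are related by cyclic rotation, or by reversal combined with exchanging the letters, or both. Equivalent words have equal traces. A function on words is *invariant* if it is constant on equivalence classes.

**Lemma 5.** *For each $\nu\ge1$ there are at most $C^\nu$ rational matrices $R_i$, of sizes at most $\nu$, with $\|R_i-I\|\le b$ and $R_1=(1)$, such that the following holds. Every rational invariant function $\psi$ on words of length at most $\nu$ has a representation*
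$$\psi(w)=\sum_i\gamma_i\operatorname{tr}w(R_i),\qquad\gamma_i\in\mathbb Q,\qquad\sum_i|\gamma_i|\le C^\nu\max|\psi|.$$

*Proof.* Extend $\psi$ linearly. The function $w\mapsto\psi(w(x-1,y-1))$ is invariant and bounded by $2^\nu\max|\psi|$. If we represent it using matrices $Y_i$ of norm at most $b$, then $R_i=I+Y_i$ represents $\psi$. There are fewer than $2^{\nu+1}$ words, so it suffices to represent the indicator of each class. For the empty word, use $Y=(0)$.

Let $w=w_1\cdots w_\ell$ with $\ell\ge1$, and take indices modulo $\ell$. Put $M_i=e_ie_{i+1}^T$ if $w_i=x$, and $M_i=e_{i+1}e_i^T$ if $w_i=y$. For $\sigma\in\{\pm1\}^\ell$, the matrix $Y_\sigma=\sum_i\sigma_iM_i$ has norm at most 2. Consider
$$v\longmapsto2^{-\ell}\sum_\sigma\sigma_1\cdots\sigma_\ell\operatorname{tr}v(Y_\sigma).$$
For $v$ of length $\ell$, this counts the closed walks that spell $v$ and use each edge of the cycle exactly once. Such a walk goes around the cycle in one of its two directions. The count is therefore a positive integer, constant on the class of $w$, and is zero on the other words of length $\ell$.

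To remove other lengths, use the matrices $t_jY_\sigma$ with $t_j=jb/(2\nu)$, $0\le j\le\nu$. Combine them with weights $a_j$ satisfying $\sum_ja_jt_j^s=\mathbf 1\{s=\ell\}$ for $0\le s\le\nu$. Lagrange interpolation gives rational weights with
$$\sum_j|a_j|\le\sum_j\frac{2^\nu(2\nu/b)^\nu}{j!(\nu-j)!}\le(8e/b)^\nu.\qquad∎$$

Let $\Sigma_\eta(R)$ be the covariance of (3) for the three-feature graph (7). Denote its blocks by $\Sigma_\eta^{sl}(R)$, for features $s,l\in\{0,1,2\}$.

**Lemma 6.** *For each $k\ge1$ there are $\eta\in[C^{-k},b]$ and matrices $R^{(0)},R^{(1)}$ of equal size, each within $b$ of $I$ and with $(1)$ as a direct summand, such that corresponding products of at most $k$ blocks of $\Sigma_0(R^{(0)})$ and $\Sigma_\eta(R^{(1)})$ have equal traces.*

*Proof.* Taking blocks with a negative index to be zero, define
$$H^\eta_{sl}=b^{-s-l}\big(\Sigma_\eta^{sl}-\Sigma_\eta^{s-1,l-1}\big).$$
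This linear change of blocks is invertible and does not depend on $\eta$. It therefore suffices to match traces of products of the $H$'s. By (3),
$$H^0_{sl}(R)=w_{sl}(R),\qquad w_{sl}=x^{s+1}y^{l+1}.$$
For rational $\eta$, the difference $H^\eta_{sl}-H^0_{sl}$ is a combination of these nine words with rational coefficients of size $O(\eta)$. Also $(H^\eta_{sl})^T=H^\eta_{ls}$.

Take the matrices $R_i$ of Lemma 5 with $\nu=6k$. For index pairs $\alpha_1,\dots,\alpha_j$ with $1\le j\le k$, prescribe
$$\psi(w_{\alpha_1}\cdots w_{\alpha_j})=\sum_i\operatorname{tr}\big(H^\eta_{\alpha_1}\cdots H^\eta_{\alpha_j}-H^0_{\alpha_1}\cdots H^0_{\alpha_j}\big)(R_i).\tag{12}$$

The key point is that these prescriptions never conflict. In a cyclic product of the words $w_{sl}$, the boundaries between factors are exactly the places where $y$ is followed by $x$. Its equivalence class therefore determines $(\alpha_1,\dots,\alpha_j)$, up to rotation and up to reversal with $(s,l)\mapsto(l,s)$. The right side of (12) has both symmetries.

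So $\psi$ extends to an invariant function, which we set to zero on all remaining classes, including the empty word. It satisfies $\max|\psi|\le C^k\eta$. For a suitable rational $\eta\ge C^{-k}$, Lemma 5 gives coefficients with $|\gamma_i|\le1/2$. Let $z$ be a common denominator of the $\gamma_i$.

Form $R^{(1)}$ as the direct sum of $z$ copies of each $R_i$, and $R^{(0)}$ from $z(1+\gamma_i)$ copies. Their sizes agree because $\psi$ vanishes on the empty word. Their traces agree by (12). ∎

### 5.6 Equal moments imply indistinguishability

**Lemma 7.** *Let $\Sigma_0,\Sigma_1$ be covariances of centered Gaussian $r\times q$ matrices, each within $1/10$ of $I$. Suppose corresponding products of at most $k$ of their $r\times r$ blocks have equal traces. Suppose also that, under $\Sigma_\iota$, the first row is independent of the others, with covariance $\Omega_\iota$.*

*Form an $n\times q$ matrix from $\lfloor n/r\rfloor$ independent groups of rows with covariance $\Sigma_\iota$, filling the remainder with independent $\mathcal N(0,\Omega_\iota)$ rows. Place $N$ independent copies side by side, and multiply on the left by a Haar orthogonal matrix. The resulting laws $P_0,P_1$ satisfy*
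$$\operatorname{TV}(P_0,P_1)\le C_{k,q,r}\left(n(N/n)^{(k+1)/2}+(N/n)^{1/2}\right).$$

*Proof.* Constants here may depend on $k,q,r$.

*Step 1: one group.* Consider the same construction with $m$ rows, consisting of one group with covariance $\Sigma_\iota$ and $m-r$ independent $\mathcal N(0,\Omega)$ rows. Here $\|\Omega-I\|\le1/10$, and $\Omega$ does not depend on $\iota$. We show that the two laws satisfy
$$\operatorname{TV}\le C(N/m)^{(k+1)/2}.\tag{13}$$
We may assume $N/m$ is below a small constant.

Whiten each row by $\Omega^{-1/2}$. Before rotation, each copy now has covariance $I+\Delta_\iota$, where $\|\Delta_\iota\|\le1/4$ and $\Delta_\iota$ is supported on the first $r$ rows. The blocks of $\Delta_0$ and $\Delta_1$ still have matching traces up to length $k$.

Let $f_\iota$ be the density of the rotated data relative to the standard Gaussian law. Gaussian integration gives, in $L^2$ of that law,
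$$\langle f_\iota,f_{\iota'}\rangle=\mathbb E_U\det\big(I-\Delta_\iota(U\otimes I)\Delta_{\iota'}(U\otimes I)^T\big)^{-N/2},$$
where $U$ is Haar on $O(m)$. Expand the integrand as $\sum_ja_j$, with $a_j$ homogeneous of degree $j$ in each of $\Delta_\iota$ and $\Delta_{\iota'}$.

Procesi's theorem [14] states that the polynomials in a tuple of matrices that are invariant under simultaneous orthogonal conjugation are generated by traces of words in the matrices and their transposes. The polynomial $\mathbb E_Ua_j$ has this invariance in the blocks of each argument separately. It therefore depends on each argument only through traces of words of length at most $j$. All terms with $j\le k$ thus cancel in $\|f_0-f_1\|_2^2$.

Let $U_0$ be the leading $r\times r$ corner of $U$, and put $\omega=\|U_0\|^2/16$. The product inside the determinant has at most $qr$ nonzero eigenvalues, each of modulus at most $\omega$. So $|a_j|$ is at most the coefficient of $t^j$ in $(1-t\omega)^{-qrN/2}$. Taylor's theorem gives
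$$\sum_{j>k}|a_j|\le C(N\omega)^{k+1}e^{qrN\omega}.$$
Each entry of $U$ is a coordinate of a uniform unit vector, so $\Pr(m\omega>x)\le Ce^{-cx}$. The right side therefore has expectation at most $C(N/m)^{k+1}$. Since $\operatorname{TV}\le\|f_0-f_1\|_2$, this proves (13).

*Step 2: replacement.* Change the groups from $\Sigma_0$ to $\Sigma_1$ one at a time. At each change, at least half of the other groups have a common type $\iota$. Their first rows, together with the changing group, form $m\ge cn$ rows that are independent of all the remaining rows.

Rotating these $m$ rows by an independent Haar matrix before the global rotation does not alter the final law. By (13) with $\Omega=\Omega_\iota$, and data processing, each change costs at most $C(N/n)^{(k+1)/2}$. There are at most $n$ changes. Finally, replace the fewer than $r$ leftover rows in the same way, using (13) with $k=0$. ∎

### 5.7 Proofs of Theorem 2 and the lower bounds in Theorem 1

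Take $k=\lceil2/\delta\rceil+2$. Apply Lemma 7 to the covariances of Lemma 6, with $q=3$ and $N=\lceil p/3\rceil$. The sample matrices $I-(R^{(\iota)})^{-1}$ and the feature matrices have norm at most $2b\le\min(\rho,1/50)$. So they are admissible, and the covariances are within $1/10$ of $I$.

If $X\sim P_{A,B}$ and $U$ is orthogonal, then $UX\sim P_{UAU^T,B}$. After discarding the last $3N-p$ columns, the two laws are therefore mixtures of the required form. Since $N/n\le n^{-\delta/(1+\delta)}$ and $k+1>2(1+\delta)/\delta$, their distance tends to zero.

*Removing self-loops.* Use sample matrices $\left(\begin{smallmatrix}0&A\\A&0\end{smallmatrix}\right)$. The normalized sum and difference of the two halves of the data are independent, with laws $P_{A,B}$ and $P_{-A,B}$. We apply Lemma 7 with $q=6$, and must now match products of the 18 matrices
$$H_{\pm,s,l}(A)=(I\mp A)^{-s-1}(I\mp A^T)^{-l-1}.$$

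We claim that the arrays $\big(\operatorname{tr}H_{\alpha_1}\cdots H_{\alpha_j}\big)_{0\le j\le k}$, for rational $A$ of any size with $\|A\|\le b$, span all arrays with the rotation and reversal symmetries. Otherwise some nonzero symmetric array $\xi$ is orthogonal to all of them. Let $j$ be the greatest length on which $\xi$ is nonzero. Clearly $j\ge1$.

Expand in powers of $A$ and $A^T$. By Lemma 5, traces of inequivalent words are linearly independent, so the total coefficient of each class vanishes. For the class of $x^{m_1}y^{m'_1}\cdots x^{m_j}y^{m'_j}$, with all exponents positive, only products of $j$ factors contribute. By the symmetry of $\xi$, this gives
$$\sum_{\alpha_1,\dots,\alpha_j}\xi_{\alpha_1\dots\alpha_j}\prod_i\phi_{\alpha_i}(m_i,m_i')=0,\qquad\phi_{\pm,s,l}(m,m')=(\pm1)^{m+m'}\binom{m+s}s\binom{m'+l}l.$$
The 18 functions $\phi_\alpha$ are linearly independent on pairs of positive integers. So $\xi$ vanishes at length $j$, a contradiction.

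Choose a finite spanning family containing $A=(0)$. The analogue of (12) is a rational symmetric array of size $O_k(\eta)$. It thus has rational coefficients with $|\gamma_i|\le1/2$ once the rational $\eta>0$ is small enough. The direct sum construction of Lemma 6, followed by Lemma 7, proves the claim for even $n$.

For odd $n$, append an isolated sample to the first half and rotate that half by a further independent Haar matrix. The diagonal stays zero. Before rotation, that half contains a constant fraction of isolated samples, so (13) with $k=0$ hides the extra row. This proves Theorem 2. ∎

Finally, $\|B_\eta-B_0\|_\tau^2\ge\eta^2/5$. Le Cam's two-point bound and Theorem 2 give
$$\operatorname{Risk}(n,p)\ge(1-o(1))\,\eta^2/20\qquad\text{whenever }n\ge p^{1+\delta}.$$
This is the quantitative lower bound in Theorem 1. Along a subsequence, it also rules out consistency when $\limsup\log n/\log p>1$. The condition $n/\log p\to\infty$ is necessary by the lower bound in Theorem 3. This completes the proof of Theorem 1. ∎

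## 6 Discussion

How lopsided the data may be depends on the kind of dependence among the samples. Under acyclic interactions, a small ancestral set of samples suffices, even when it is hidden among nearly exponentially many others. Under feedback, the data may reveal only about $1/\delta$ moments when $n=p^{1+\delta}$, and these do not determine the graph. Uniform guarantees in that regime must therefore restrict the sample network, for example by acyclicity or sparsity.

The upper bounds also apply to any one axis of a tensor. The Kronecker sum of the other axes plays the role of $A$, provided its norm is at most $\rho$.

Our estimators use exhaustive search, and we do not know whether polynomial time suffices. We control the average edge error and do not prove exact recovery. The constants in the two exponents of Theorem 1 do not match, and we have not shown that $\log n=o(p)$ is necessary in the acyclic case.

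## References

[1] B. Andrew, D. R. Westhead and L. Cutillo. The Cartesian Gaussian additive noise model for causal inference with dependent samples. *NeurIPS Workshop on New Perspectives in Advancing Graph Machine Learning*, 2025.

[2] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] M. Fanizza, R. O'Donnell and C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680, 2026.

[5] M. Gao, W. M. Tai and B. Aragam. Optimal estimation of Gaussian DAG models. *AISTATS*, 2022.

[6] K. Greenewald, S. Zhou and A. Hero. Tensor graphical lasso (TeraLasso). *J. R. Stat. Soc. B*, 2019.

[7] A. Hayes and K. Levin. Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.

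[8] W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.

[9] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[10] H. Li, O. H. Madrid Padilla and Q. Zhou. Learning Gaussian DAGs from network data. arXiv:1905.10848.

[11] Y. Li, H. L. Nguyen and D. P. Woodruff. On sketching matrix norms and the top singular vector. *SODA*, 2014.

[12] P.-L. Loh and P. Bühlmann. High-dimensional learning of linear causal networks via inverse covariance estimation. *J. Mach. Learn. Res.*, 2014.

[13] J. Peters and P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 2014.

[14] C. Procesi. The invariant theory of $n\times n$ matrices. *Adv. Math.*, 1976.

[15] Y. Wang, B. Jang and A. Hero. The Sylvester graphical lasso (SyGlasso). *AISTATS*, 2020.
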